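# A short convergence proof for a parallel projected subgradient method for split equilibrium and fixed point problems, with counterexamples to strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gebrie and Wangkeeree stated that two parallel projected subgradient algorithms for split systems of equilibrium and fixed point problems converge strongly in real Hilbert spaces. We show that both statements are false in $\ell^2$, and that the second also fails on the real line. We then give one short proof of corrected statements. Under the original hypotheses, the first algorithm converges weakly to a solution, and the projections of its iterates onto the solution set converge strongly to that solution. The iterates themselves converge strongly if, for example, they lie in a finite-dimensional space. The same holds for the second algorithm when its relaxation parameters stay in a compact subset of $(0,2)$, rather than $(0,4)$, and its nonexpansive mappings are extended to the whole space. Under the same assumptions, one added anchoring step makes either algorithm strongly convergent in every real Hilbert space.

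*AMS Mathematics Subject Classification (2010):* 47J25; 47H09; 65K10; 90C25.

*Key words and phrases:* split equilibrium problem; nonexpansive mapping; diagonal subgradient method; weak convergence; counterexample

## 1. Introduction

A split inverse problem, in the sense of Censor, Gibali and Reich [5], asks for a solution of one problem whose image under a bounded linear operator solves another. Here both problems are built from fixed point constraints and equilibrium problems. For a bifunction $f:C\times C\to\mathbb R$ on a closed convex set $C$, the solution set of the equilibrium problem is
$$SEP(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$

Monotone equilibrium problems can be treated with the resolvent studied by Combettes and Hirstoaga [6]. Santos and Scheimberg [18] used a projected subgradient step instead, in finite dimension. Anh and Muu [2] combined this step with Mann's iteration, and Hieu [12] applied it to systems. Continuing their work in [7], Gebrie and Wangkeeree [8] considered the following problem.

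Let $C\subset H_1$ and $D\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Let $\Phi,\Phi',\Psi,\Psi'$ be nonempty finite index sets. We are given bifunctions $f_i$ on $C$ ($i\in\Phi$) and $g_j$ on $D$ ($j\in\Psi$), and nonexpansive mappings $U_{i'}:C\to C$ ($i'\in\Phi'$) and $V_{j'}:D\to D$ ($j'\in\Psi'$). Put
$$\Omega_1=\bigcap_{i'}FixU_{i'}\cap\bigcap_iSEP(f_i,C),\qquad \Omega_2=\bigcap_{j'}FixV_{j'}\cap\bigcap_jSEP(g_j,D).$$
The task is to find a point of
$$\Gamma=\{x\in\Omega_1:Ax\in\Omega_2\}.\tag{1.1}$$

The main theorem of [8], Theorem 3.6 there, asserts that the iterates $x_n$ of Algorithm 3.1 below converge strongly to a point $p\in\Gamma$, with $p=\lim P_\Gamma x_n$. Theorem 3.14 of [8] asserts the same for a variant that does not use $\|A\|$.

**These theorems are false as stated, so they cannot be proved at their stated strength.** The argument in [8] finds a weak cluster point $p$ for which $\|x_n-p\|$ converges, and concludes that $x_n\to p$. An orthonormal sequence, with $p=0$, shows that this inference is invalid. Examples 3.7–3.9 show that the conclusions themselves fail.

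We prove the following under the standing hypotheses of [8], namely $\Gamma\ne\emptyset$ and Conditions I, II and 1 below.

- For the first algorithm, $x_n\rightharpoonup p\in\Gamma$ and $P_\Gamma x_n\to p$ (Theorem 3.3). The full original conclusion holds if $\dim H_1<\infty$, and in some other cases (Corollary 3.4).
- The same is true of the second algorithm, once its relaxation range is halved and the $U_{i'}$ are extended to $H_1$ (Theorem 3.5).
- With an added anchoring step, the full original conclusion holds in all real Hilbert spaces, for the first algorithm and for the corrected second one (Theorem 3.6).

Even weak convergence needs an argument that is absent from [8], because the usual estimates put only *one* weak cluster point in $\Gamma$. The closest results we know are the weak convergence theorems for related algorithms of Muu and Le [15, Theorem 1] and Hieu [13, Theorem 3.4]. The arXiv versions of those papers verify that one weak cluster point is a solution, but give no argument for the others. For convex minimization, Alber, Iusem and Solodov [1] treat all cluster points by using that the objective changes by at most a multiple of the step size. That bound is not available here. We use a one-sided substitute in the same spirit: the distance to a common fixed point can *increase* by at most a multiple of the step size.

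The rest of the proof is shorter than that in [8] for three reasons. We average inequalities instead of mappings, so no lemma on fixed points of convex combinations is needed. A single demiclosedness argument treats the $U_{i'}$, the $V_{j'}$ and the resolvents. Finally, one inequality gives both the convergence of $P_\Gamma x_n$ and the uniqueness of the weak cluster point, with no Cauchy sequence argument. No lemma proved in [8] is used.

Section 2 lists the hypotheses and the standard facts we need. Section 3 contains the convergence theorems, followed by the counterexamples.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The metric projection $P_Q$ onto a nonempty closed convex set $Q$ is nonexpansive, and $\langle x-P_Qx,v-P_Qx\rangle\le0$ for $v\in Q$. Expanding the square gives the identity behind Opial's condition [16]:
$$v_k\rightharpoonup p\quad\Longrightarrow\quad\|v_k-v\|^2-\|v_k-p\|^2\to\|p-v\|^2\quad\text{for every }v.\tag{2.1}$$

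**Lemma 2.1** (Demiclosedness, see [3, 10]). *Let $Q$ be a closed convex subset of a Hilbert space and $S:Q\to Q$ nonexpansive. Then $FixS$ is closed and convex. If $v_k\in Q$, $v_k\rightharpoonup v$ and $Sv_k-v_k\to0$, then $v\in FixS$.*

**Lemma 2.2.** *Let $s_n,\vartheta_n\ge0$ and $\sum\vartheta_n<\infty$.*

*(i) If $s_{n+1}\le s_n-b_n+\vartheta_n$ with $b_n\ge0$, then $\{s_n\}$ converges and $\sum b_n<\infty$.*

*(ii) (Xu [19]) If $s_{n+1}\le(1-\lambda_n)s_n+\lambda_nb_n+\vartheta_n$ with $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$ and $\limsup b_n\le0$, then $s_n\to0$.*

Part (i) holds because the nonnegative sequence $s_n+\sum_{k\ge n}\vartheta_k$ drops by at least $b_n$ at step $n$. Part (ii) is needed only for the anchored algorithm.

For $\epsilon\ge0$ and $x\in C$, let
$$\partial_\epsilon f(x,\cdot)(x)=\{w\in H_1:\langle w,y-x\rangle\le f(x,y)-f(x,x)+\epsilon\ \ \forall y\in C\}.$$

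**Condition I** on $f:C\times C\to\mathbb R$ consists of the following.

- (B1) $f(x,x)=0$ for $x\in C$.
- (B2) $f(y,z)\le0$ for $z\in SEP(f,C)$ and $y\in C$.
- (B3) If $z\in SEP(f,C)$, $y\in C$ and $f(y,z)=0$, then $y\in SEP(f,C)$.
- (B4) Each $f(\cdot,y)$ is weakly sequentially upper semicontinuous.
- (B5) Subgradients $w_n\in\partial_{\epsilon_n}f(x_n,\cdot)(x_n)$ are bounded whenever $\{x_n\}\subset C$ is bounded.
- (B6) Each $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $C$.

Our proofs use (B5) only for the subgradients that the algorithm selects. Our counterexamples satisfy it for every selection.

**Lemma 2.3.** *Under Condition I, $SEP(f,C)$ is closed and convex.*

*Proof.* This is Minty's argument. The set $M=\{x\in C:f(y,x)\le0\ \forall y\in C\}$ is closed and convex by (B6), and contains $SEP(f,C)$ by (B2). Conversely, let $x\in M$, $y\in C$ and $y_t=x+t(y-x)$ with $0<t<1$. Then
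$$0=f(y_t,y_t)\le(1-t)f(y_t,x)+tf(y_t,y)\le tf(y_t,y).$$
Dividing by $t$ and letting $t\downarrow0$ gives $f(x,y)\ge0$ by (B4). $\square$

**Condition II** on $g:D\times D\to\mathbb R$ requires, for all $u,v,w\in D$:

- (A1) $g(u,u)=0$;
- (A2) $g(u,v)+g(v,u)\le0$;
- (A3) $\limsup_{t\downarrow0}g(u+t(w-u),v)\le g(u,v)$;
- (A4) $g(u,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.4** ([6]). *Under Condition II, for $r>0$ and $u\in H_2$ there is exactly one point $w=T_r^gu\in D$ with*
$$g(w,v)+\tfrac1r\langle v-w,w-u\rangle\ge0\quad\forall v\in D.$$
*The mapping $T_r^g$ is firmly nonexpansive, and $FixT_r^g=SEP(g,D)$.*

If $w=T_s^gu$, the defining inequality shows that $w=T_r^g\big(w+\frac rs(u-w)\big)$. Since $T_r^g$ is nonexpansive,
$$\|T_r^gw-w\|\le\|u-w\|\qquad\text{whenever }w=T_s^gu\text{ and }s\ge r.\tag{2.2}$$

## 3. Main result

Throughout, every $f_i$ satisfies Condition I, every $g_j$ satisfies Condition II, and $\Gamma\ne\emptyset$. By Lemmas 2.1, 2.3 and 2.4, $\Gamma$ is closed and convex. We also use the larger set obtained by dropping the $f_i$:
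$$F=\Big\{q\in\bigcap_{i'}FixU_{i'}:Aq\in\Omega_2\Big\}\supset\Gamma.$$

### 3.1. The algorithm that uses the operator norm

The parameters and the algorithm are those of [8], with some steps merged.

**Condition 1.**

- (C1) $\rho_n\ge\rho>0$, $\beta_n\ge0$, $\epsilon_n\ge0$ and $0<\sigma_1\le\delta_n\le\sigma_2<1$.
- (C2) $r_n\ge r>0$ and $0<\gamma_1\le\mu_n\le\gamma_2<\|A\|^{-2}$.
- (C3) $\xi_n^i\ge\xi>0$ and $\sum_i\xi_n^i=1$.
- (C4) $\theta_n^{j'}\ge\theta>0$ and $\sum_{j'}\theta_n^{j'}=1$.
- (C5) With $a_n=\beta_n/\rho_n$, we have $\sum a_n=\infty$, $\sum a_n\epsilon_n<\infty$ and $\sum\beta_n^2<\infty$.

**Algorithm 3.1.** Start from $x_1\in C$ and repeat the following for $n=1,2,\dots$

**Step 1.** For each $i$, choose $w_n^i\in\partial_{\epsilon_n}f_i(x_n,\cdot)(x_n)$ and put $\alpha_n^i=\beta_n/\max\{\rho_n,\|w_n^i\|\}$.

**Step 2.** Put $y_n^i=P_C(x_n-\alpha_n^iw_n^i)$ and $y_n=\sum_i\xi_n^iy_n^i$.

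**Step 3.** Among the points $\delta_nx_n+(1-\delta_n)U_{i'}y_n$, let $t_n$ be one farthest from $x_n$.

**Step 4.** Among the points $u_n^j=T_{r_n}^{g_j}At_n$, let $u_n$ be one farthest from $At_n$.

**Step 5.** Put $d_n=\sum_{j'}\theta_n^{j'}V_{j'}u_n-At_n$ and $\hat x_n=P_C(t_n+\mu_nA^*d_n)$.

**Step 6.** Put $x_{n+1}=\hat x_n$.

Define the residuals
$$S_n=\|u_n-At_n\|^2+\sum_{j'}\theta_n^{j'}\|V_{j'}u_n-At_n\|^2,\qquad R_n=\|t_n-x_n\|^2+\mu_nS_n,$$
and the summable errors $\vartheta_n=2a_n\epsilon_n+\beta_n^2$. By convexity, $\|d_n\|^2\le S_n$. Hence, with $\kappa=\min\{\gamma_1,1-\gamma_2\|A\|^2\}\in(0,1)$,
$$\mu_n\ge\kappa,\qquad\mu_n\|A^*d_n\|^2\le(1-\kappa)S_n.\tag{3.1}$$
This is all that we use about $\mu_n$. The next two lemmas do not involve Step 6.

**Lemma 3.1.** *Let $c=\min\{\kappa,\sigma_1,2(1-\sigma_2)\xi\}$. For all $n$, all $q\in F$ and all $z\in\Gamma$,*
$$\|y_n-x_n\|\le\max_i\alpha_n^i\|w_n^i\|\le\beta_n,\tag{3.2}$$
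$$\|\hat x_n-q\|\le\|t_n-q\|\le\|x_n-q\|+\|y_n-x_n\|,\tag{3.3}$$
$$\|\hat x_n-z\|^2\le\|x_n-z\|^2-c\Big(R_n+\sum_i\alpha_n^i|f_i(x_n,z)|\Big)+\vartheta_n.\tag{3.4}$$

*Proof.* The projection in Step 2 is nonexpansive and fixes $x_n$ and $z$. This gives (3.2). Together with the subgradient inequality, (B1), (B2) and $\alpha_n^i\le a_n$, it also gives
$$\|y_n^i-z\|^2\le\|x_n-z\|^2+2\alpha_n^i\langle w_n^i,z-x_n\rangle+\beta_n^2\le\|x_n-z\|^2-2\alpha_n^i|f_i(x_n,z)|+\vartheta_n.\tag{3.5}$$

Write $t_n=\delta_nx_n+(1-\delta_n)Uy_n$, where $U$ is the mapping selected in Step 3. Since $\|Uy_n-q\|\le\|y_n-q\|$, the triangle inequality gives the second inequality in (3.3). Moreover,
$$\begin{aligned}\|t_n-q\|^2&=\delta_n\|x_n-q\|^2+(1-\delta_n)\|Uy_n-q\|^2-\tfrac{\delta_n}{1-\delta_n}\|t_n-x_n\|^2\\&\le\delta_n\|x_n-q\|^2+(1-\delta_n)\sum_i\xi_n^i\|y_n^i-q\|^2-\sigma_1\|t_n-x_n\|^2.\end{aligned}\tag{3.6}$$

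The point $Aq$ is fixed by every $V_{j'}$ and by the firmly nonexpansive resolvent selected in Step 4. Therefore
$$\|V_{j'}u_n-Aq\|^2\le\|u_n-Aq\|^2\le\|At_n-Aq\|^2-\|u_n-At_n\|^2.$$
Expand the left side as $\|(V_{j'}u_n-At_n)+(At_n-Aq)\|^2$ and average with the weights $\theta_n^{j'}$. The result is $2\langle A^*d_n,t_n-q\rangle\le-S_n$. By (3.1),
$$\|\hat x_n-q\|^2\le\|t_n-q\|^2-\mu_nS_n+\mu_n^2\|A^*d_n\|^2\le\|t_n-q\|^2-\kappa\mu_nS_n.\tag{3.7}$$
This completes (3.3). Taking $q=z$ and substituting (3.5) into (3.6), and then (3.6) into (3.7), gives (3.4). $\square$

If $\{x_n\}$ is bounded, (B5) provides $K\ge\rho$ with $\|w_n^i\|\le K$ for all $n$ and $i$. Then $\max\{\rho_n,\|w_n^i\|\}\le K\rho_n/\rho$, so
$$\tfrac\rho Ka_n\le\alpha_n^i\le a_n,\qquad\|y_n-x_n\|\le Ka_n.\tag{3.8}$$

For $z\in\Gamma$ and $x\in C$, put $G_z(x)=\sum_i|f_i(x,z)|$.

**Lemma 3.2.** *Suppose that $x_n\rightharpoonup q$ and $R_n\to0$ along a sequence of indices tending to infinity. Then $q\in F$. If also $G_z(x_n)\to0$ along these indices for some $z\in\Gamma$, then $q\in\Gamma$.*

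*Proof.* All limits are taken along the given indices. Step 3 gives $(1-\sigma_2)\|U_{i'}y_n-x_n\|\le\|t_n-x_n\|$ for every $i'$. With (3.2), this yields $U_{i'}x_n-x_n\to0$.

Next, $At_n\rightharpoonup Aq$ and $S_n\le R_n/\kappa\to0$. Step 4 gives $\|u_n^j-At_n\|\le\|u_n-At_n\|\to0$, so $u_n$ and all $u_n^j$ converge weakly to $Aq$. By (C4) and (2.2),
$$V_{j'}u_n-u_n\to0,\qquad T_r^{g_j}u_n^j-u_n^j\to0.$$
Lemma 2.1, applied to $U_{i'}$, $V_{j'}$ and $T_r^{g_j}$, shows that $q\in F$.

If $G_z(x_n)\to0$, then (B2) and (B4) give $0\ge f_i(q,z)\ge\lim f_i(x_n,z)=0$. By (B3), $q\in SEP(f_i,C)$ for every $i$. $\square$

**Theorem 3.3.** *Under Condition 1, Algorithm 3.1 determines a point $p\in\Gamma$ such that*
$$x_n\rightharpoonup p,\qquad y_n\rightharpoonup p,\qquad t_n\rightharpoonup p,\qquad u_n\rightharpoonup Ap\in\Omega_2,\qquad P_\Gamma x_n\to p.$$
*The first four limits are all strong if and only if $\{x_n\}$ has a strongly convergent subsequence.*

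*Proof.* By (3.4) and Lemma 2.2(i), $\|x_n-z\|$ converges for every $z\in\Gamma$. In particular, $\{x_n\}$ is bounded and (3.8) applies. Fix $z\in\Gamma$ and write $G=G_z$. The same lemma gives
$$R_n\to0,\qquad\sum a_nG(x_n)<\infty.\tag{3.9}$$

*Every weak cluster point lies in $\Gamma$.* Choose $\tau_n>0$ with $\tau_n\to0$ and $\sum_{k\ge n}a_kG(x_k)\le\tau_n^2$. Let $m(n)$ be the first index $m\ge n$ with $G(x_m)\le\tau_n$. It exists because $\sum a_k=\infty$. Since $G(x_k)>\tau_n$ for $n\le k<m(n)$, we have $\sum_{n\le k<m(n)}a_k\le\tau_n$. Summing (3.3) and using (3.8), we obtain
$$\|x_{m(n)}-q\|\le\|x_n-q\|+K\tau_n\qquad\forall q\in F.\tag{3.10}$$

Let $x_{n_k}\rightharpoonup q$. After passing to a subsequence, $x_{m(n_k)}$ converges weakly to some $p$. Lemma 3.2 gives $q\in F$ and $p\in\Gamma$, so $L=\lim\|x_n-p\|^2$ exists. By (2.1),
$$\|x_{m(n_k)}-q\|^2\to L+\|p-q\|^2,\qquad\|x_{n_k}-q\|^2\to L-\|p-q\|^2.$$
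Now (3.10) forces $q=p\in\Gamma$.

*Every weak cluster point equals $\lim P_\Gamma x_n$.* Let $p\in\Gamma$ be a weak cluster point, $L=\lim\|x_n-p\|^2$ and $z_n=P_\Gamma x_n$. For $m\ge n$, (3.4) gives
$$\|x_m-z_n\|^2\le\|x_n-z_n\|^2+\sum_{k\ge n}\vartheta_k\le\|x_n-p\|^2+\sum_{k\ge n}\vartheta_k.$$
Let $m\to\infty$ along a subsequence with $x_m\rightharpoonup p$. By (2.1), the left side tends to $L+\|p-z_n\|^2$. The right side tends to $L$ as $n\to\infty$, so $z_n\to p$.

The bounded sequence $\{x_n\}$ thus has exactly one weak cluster point, and $x_n\rightharpoonup p$. By (3.2) and (3.9), the differences $y_n-x_n$, $t_n-x_n$ and $u_n-At_n$ tend to zero in norm. This gives the other weak limits. If a subsequence of $\{x_n\}$ converges strongly, then $L=0$ and all the limits are strong. The converse is trivial. $\square$

**Corollary 3.4.** *In Theorem 3.3, $x_n,y_n,t_n\to p$ and $u_n\to Ap$ strongly in each of the following cases:*

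*(a) bounded subsets of $C$ are relatively compact, as when $\dim H_1<\infty$;*

*(b) some $U_{i'}$ maps bounded sets to relatively compact sets;*

*(c) for some $i$, $z\in\Gamma$ and $\gamma>0$, we have $f_i(x,z)\le-\gamma\|x-z\|^2$ for all $x\in C$.*

*Proof.* It suffices to find a strongly convergent subsequence. In case (a) this is immediate. In case (b), use $U_{i'}x_n-x_n\to0$, from the proof of Lemma 3.2. In case (c), (3.9) and (C5) give $\gamma\liminf\|x_n-z\|^2\le\liminf G_z(x_n)=0$. $\square$

In case (a) alone, everything after (3.9) can be replaced by three sentences. Choose a strongly convergent subsequence along which $G(x_n)\to0$. Its limit $p$ lies in $\Gamma$ by Lemma 3.2. Since $\|x_n-p\|$ converges, $x_n\to p$, and the other limits follow from (3.2), (3.9) and the continuity of $P_\Gamma$.

### 3.2. The algorithm that does not use the operator norm

**Algorithm 3.2.** Make two changes to Algorithm 3.1. In Step 2, replace $P_C$ by $P_{Q_n}$, where $Q_1=C$ and
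$$Q_{n+1}=\{v\in H_1:\langle t_n+\mu_nA^*d_n-\hat x_n,\,v-\hat x_n\rangle\le0\}.$$
In Step 5, take
$$\mu_n=\frac{\eta_n\|d_n\|^2}{2\|A^*d_n\|^2}\quad\text{if }A^*d_n\ne0,\qquad\mu_n=0\quad\text{otherwise}.$$

This is the second algorithm of [8], where $r_n$ and $\theta_n^{j'}$ are constant in $n$. The point $y_n$ can now leave $C$, so the $U_{i'}$ must be defined outside $C$. We use any nonexpansive extensions to $H_1$, such as $U_{i'}P_C$, and still take fixed point sets within $C$.

The range allowed in [8] is $0<\eta\le\eta_n\le4-\eta$. It comes from a factor $4$ in inequality (3.22) of that paper, where the preceding inequality justifies only a factor $2$.

**Theorem 3.5.** *Assume Condition 1, apart from its bounds on $\mu_n$, and let $0<\eta\le\eta_n\le2-\eta$. Then the conclusions of Theorem 3.3 and Corollary 3.4 hold for Algorithm 3.2. If every $V_{j'}$ is the identity, $0<\eta\le\eta_n\le4-\eta$ suffices.*

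*Proof.* The projection inequality gives $C\subset Q_n$. Thus $P_{Q_n}$ is nonexpansive and fixes $C$ pointwise, which is all that we used about the projection in Step 2.

It remains to check (3.1). Take $\kappa=\min\{\eta/4,\eta/(2\|A\|^2)\}$. If $A^*d_n=0$, the value of $\mu_n$ has no effect on the algorithm, and we may replace it by $\kappa$. Otherwise $\mu_n\ge\eta/(2\|A\|^2)$ and
$$\mu_n\|A^*d_n\|^2=\tfrac{\eta_n}2\|d_n\|^2\le(1-\kappa)S_n.$$
The last inequality uses $\|d_n\|^2\le S_n$ when $\eta_n\le2-\eta$. When every $V_{j'}$ is the identity and $\eta_n\le4-\eta$, it uses $2\|d_n\|^2=S_n$. $\square$

### 3.3. A strongly convergent modification

The same two lemmas give strong convergence once the iteration is anchored, following Halpern [11]. Maingé [14] obtained strong convergence of projected subgradient methods for minimization by a related regularization. Keeping the negative residual inside the sequence $b_n$ below is a familiar device; compare [17].

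**Theorem 3.6.** *In Algorithm 3.1 under Condition 1, or in Algorithm 3.2 under the assumptions of Theorem 3.5, replace Step 6 by*
$$x_{n+1}=\lambda_nx_1+(1-\lambda_n)\hat x_n,\qquad\lambda_n=\frac{a_n}{1+a_1+\dots+a_n}.$$
*Then $x_n$, $y_n$, $t_n$ and $P_\Gamma x_n$ converge strongly to $p=P_\Gamma x_1$, and $u_n\to Ap$.*

*Proof.* We have $0\le\lambda_n<1$ and $\lambda_n\le\beta_n/\rho\to0$. Also $\sum\lambda_n=\infty$, because $\prod_{k\le n}(1-\lambda_k)=(1+a_1+\dots+a_n)^{-1}\to0$.

Put $s_n=\|x_n-p\|^2$. Convexity and (3.4) give $s_{n+1}\le\lambda_ns_1+(1-\lambda_n)s_n+\vartheta_n$. Hence $s_n\le s_1+\sum_k\vartheta_k$, and (3.8) applies. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, with (3.4) and (3.8), yields
$$s_{n+1}\le(1-\lambda_n)s_n+\lambda_nb_n+\vartheta_n,$$
where $b_n=0$ if $\lambda_n=0$, and otherwise
$$b_n=2\langle x_1-p,x_{n+1}-p\rangle-\frac{c\rho}K\,\frac{1-\lambda_n}{\lambda_n}\big(R_n+a_nG_p(x_n)\big).$$

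Suppose that $b_n\ge b>0$ along a subsequence, on which we may assume $x_n\rightharpoonup q$. The inner product is bounded, so $R_n+a_nG_p(x_n)=O(\lambda_n)$ along this subsequence. Thus $R_n\to0$ and $G_p(x_n)=O(\lambda_n/a_n)\to0$ there, and $q\in\Gamma$ by Lemma 3.2. By (3.1),
$$\|\hat x_n-x_n\|\le\|t_n-x_n\|+\mu_n\|A^*d_n\|\le2\sqrt{R_n},$$
so $x_{n+1}\rightharpoonup q$ along the same subsequence. It follows that $b\le2\langle x_1-p,q-p\rangle\le0$, a contradiction.

Hence $\limsup b_n\le0$, and $x_n\to p$ by Lemma 2.2(ii). The other limits follow from (3.2), (3.3), the inequality $\|u_n-Ap\|\le\|At_n-Ap\|$ and the continuity of $P_\Gamma$. $\square$

### 3.4. Counterexamples

In all three examples, each index set has one element, $H_1=H_2=C=D$, $A=Id$, $g=0$, $r_n=1$ and $\delta_n=\frac12$. Then $u_n=t_n$, and $Q_n$ is the whole space. In the first two examples $V=Id$, so $d_n=0$. Both algorithms then generate the same sequence, with $x_{n+1}=t_n$, for any admissible $\mu_n$ or $\eta_n$.

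**Example 3.7.** Genel and Lindenstrauss [9] constructed a bounded closed convex set $B\subset\ell^2$, a nonexpansive mapping $S:B\to B$ and a point $x_1\in B$ whose iterates under $\frac12(Id+S)$ do not converge strongly. Bauschke and Tung [4, Theorem 7.1] give a simpler construction of this kind.

Take $H_1=\ell^2$, $f=0$, $U=SP_B$, $\rho_n=1$, $\beta_n=1/n$ and $\epsilon_n=0$. The set $\Gamma=FixS$ is nonempty because $B$ is bounded [10], and all the hypotheses of [8] hold. Since $w_n=0$, we get $x_{n+1}=\frac12(x_n+Sx_n)$. Theorems 3.6 and 3.14 of [8] are therefore false.

The next example relies on no outside construction, and shows that strong convergence fails even when $U=Id$. It strings together planar rotations like the one used in [13, Remark 4] to show the need for (B3).

**Example 3.8.** Take $H_1=\ell^2$, with standard basis $\{e_k\}_{k\ge1}$ and coordinates $x(k)$, and let $U=Id$. Define
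$$\varphi(x)=\sup_k2^{-k}|x(k)|,\qquad f(x,y)=\sup_k\big|x(k)y(k+1)-x(k+1)y(k)\big|+\varphi(y)-\varphi(x).$$

We check Condition I. Clearly (B1) holds. The function $f(x,\cdot)$ is convex and $(\|x\|+1)$-Lipschitz on $\ell^2$, which gives (B5) and (B6). For fixed $y$, the terms in both suprema tend to zero as $k\to\infty$, uniformly for bounded $x$. So $f(\cdot,y)$ is weakly sequentially continuous, which gives (B4). Finally, $f(0,y)=\varphi(y)\ge0$, and $f(x,0)=-\varphi(x)<0$ for $x\ne0$. Hence $\Gamma=SEP(f,C)=\{0\}$, and (B2) and (B3) hold.

Put $J_kx=x(k+1)e_k-x(k)e_{k+1}$. Then $\langle J_kx,y-x\rangle=\langle J_kx,y\rangle\le f(x,y)+\varphi(x)$. Thus $J_kx\in\partial_\epsilon f(x,\cdot)(x)$ whenever $\epsilon\ge\varphi(x)$.

Split the positive integers into consecutive blocks, the $k$-th of length $2^k$. Put $h_k=\tan(\pi/2^{k+1})$, so that $2^{-k}\le h_k\le2^{1-k}$. For $n$ in block $k$, take
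$$\rho_n=8,\qquad\beta_n=16h_k,\qquad\epsilon_n=2^{3-k}.$$
Block $k$ contributes at least $2$ to $\sum a_n$, and $O(2^{-k})$ to each of $\sum a_n\epsilon_n$ and $\sum\beta_n^2$. So (C5) holds.

Let $x_1=e_1$, and define $x_{n+1}=x_n-h_kJ_kx_n$ for $n$ in block $k$. In the plane spanned by $e_k$ and $e_{k+1}$, this step rotates by the angle $\pi/2^{k+1}$ and multiplies the norm by $(1+h_k^2)^{1/2}$. Block $k$ therefore carries a positive multiple of $e_k$ to a positive multiple of $e_{k+1}$ within that plane. Moreover,
$$1\le\|x_n\|\le\exp\Big(\tfrac12\sum_k2^kh_k^2\Big)\le\exp(2)<8.$$
For $n$ in block $k$ we have $\varphi(x_n)\le\epsilon_n$, so $w_n=J_kx_n$ is an admissible subgradient. Since $\|w_n\|<8$, we get $\alpha_n=2h_k$ and $t_n=x_n-\frac12\alpha_nw_n=x_{n+1}$. Thus $\{x_n\}$ is a run of both algorithms. It stays at distance at least $1$ from the only solution.

**Example 3.9.** Take $H_1=\mathbb R$, $f=0$, $U=Id$, $V=-Id$ and $x_1=1$, with $\rho_n,\beta_n,\epsilon_n$ as in Example 3.7. Then $\Gamma=\{0\}$. In Algorithm 3.2 we have $t_n=x_n$ and $d_n=-2x_n$, so
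$$x_{n+1}=(1-\eta_n)x_n.$$
The iterates oscillate if $\eta_n\equiv2$ and are unbounded if $\eta_n\equiv3$. Both choices are allowed in [8]. Hence Theorem 3.14 of [8] fails in dimension one, and the constant $2$ in Theorem 3.5 cannot be increased.

## Conclusions

The strong convergence theorems of [8] do not hold in general Hilbert spaces. Under the hypotheses of [8], the first algorithm converges weakly, its projections onto $\Gamma$ converge strongly, and the original statement is true when $H_1$ is finite-dimensional. The second algorithm behaves in the same way once its relaxation range is halved and the $U_{i'}$ are extended to $H_1$. Under these assumptions, one anchoring step gives strong convergence in arbitrary real Hilbert spaces. All of these convergence results rest on the same two lemmas.
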